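\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\sd}{\varsigma}
\DeclareMathOperator{\sech}{sech}

\title{Minimax sample sizes for a $K$-armed randomized experiment with bounded outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruiz (2024) gives sample sizes that suffice to estimate the means of $K$ treatment arms within subgroups to a margin $\e$. We determine, to second order, how far any estimator can lower them when outcomes lie in $[0,1]$. Let $z$ be the multiplicity-adjusted normal quantile. We show that $z^2/(4\e^2)+3$ observations per arm and subgroup always suffice, without a normality assumption. The smallest sufficient number is $(z/(2\e)-1)^2+O(z^2)$, with an absolute constant in the remainder. Under a variance bound $\sigma^2$ it is $z^2\sigma^2/\e^2-\Theta(\e^{-1/(k-1)})$, where $k$ is the largest degree of a Hermite polynomial whose zeros all lie within $\pm1/(2\sigma)$. The exponent of the saving thus steps through $1,\frac12,\frac13,\dots$ as $\sigma$ decreases. For rare outcomes the saving has order $\e^{-4/3}$, and we find its constant.
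\end{abstract}

\tableofcontents

\section{Introduction}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Knowledge about $Y\in[0,1]$ & Smallest sufficient size per arm and subgroup\\
\hline
None & $(z/(2\e)-1)^2+O(z^2)$\\
Variance at most $\sigma^2$, $\ 0.289<\sigma\le0.5$ & $z^2\sigma^2/\e^2-\Theta(\e^{-1})$\\
Variance at most $\sigma^2$, $\ 0.214<\sigma\le0.289$ & $z^2\sigma^2/\e^2-\Theta(\e^{-1/2})$\\
Variance at most $\sigma^2$, $\ 0.175<\sigma\le0.214$ & $z^2\sigma^2/\e^2-\Theta(\e^{-1/3})$, and so on\\
$\Pr(Y\ne0)\le p_*<1/2$ & $z^2p_*(1-p_*)/\e^2-\Theta(\e^{-4/3})$\\
\hline
\end{tabular}
\caption{Summary of results. Each entry is both an upper bound and a lower bound over all estimators. The cutoffs for $\sigma$ are rounded.}
\label{tab:summary}
\end{table}

An experimenter who wants to report every arm's mean within subgroups must decide how many units each arm needs in each subgroup. Ruiz (2024) offers three rules. One treats the sample mean as exactly normal and asks for $z^2\sigma^2/\e^2$ units. The other two assume bounded outcomes and use the inequalities of Hoeffding and Bennett. At ordinary confidence levels they ask for nearly twice as many. We ask how many are needed.

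Table \ref{tab:summary} gives the answer. For small margins, bounded outcomes need fewer units than normal outcomes of the same variance. Under a variance bound, the size of the saving depends on how many normal moments a distribution can match while staying inside the range.

The closest earlier work concerns a single parameter. Zeytinoglu and Mintz (1984) found minimax fixed-width intervals for a bounded normal mean. For a binomial proportion, the optimal randomized interval can be computed by a recursion (Asparouhov, 2000; Bartroff and Chakraborty, 2025). We borrow from this literature the comparison of means spaced $2\e$ apart. The binomial inequality of Zubkov and Serov (2013) implies that $z^2/(4\e^2)+O(1/\e)$ observations suffice, a remainder as large as the term we determine. Austern and Mackey (2022) and Ramdas and Martinez-Taboada (2026) construct valid intervals that are Gaussian to first order. For unbounded outcomes, Catoni (2012) and Lee and Valiant (2022) obtain the leading constant as the confidence tends to one.

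For squared error, shrinking a proportion toward $1/2$ goes back to Hodges and Lehmann (1950). Levit (1980) and Bickel (1981) related second-order minimax risk to an eigenvalue problem. See also Johnstone and MacGibbon (1992) for Poisson means, and Sudijono et al.\ (2026) for finite-population experiments, where we recall that an Airy constant also appears. The first and last rows of Table \ref{tab:summary} establish this mechanism for coverage probability, the first uniformly in the confidence level. The middle rows concern a nonparametric class, and we know of no earlier counterpart to them.

We next fix the inference target. Section \ref{sec:main} states the results, Section \ref{sec:disc} discusses their limits, and the appendix contains the proofs.

\subsection{The inference target}

A partition of the feature space into $L$ leaves has been chosen independently of the estimation sample. Arm $w$ in leaf $l$ supplies $n_{wl}$ independent outcomes from a law with mean $\mu_{wl}$. These $KL$ cells are independent, and each law ranges freely over a class $\mathcal P$. Let $l'$ be the leaf of a new individual. The two guarantees of Ruiz (2024) are
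\begin{align}
\Pr\big(\max_w|\hat\mu_{wl'}-\mu_{wl'}|<\e\big)&\ge1-\alpha,\label{eq:random}\\
\Pr\big(\max_{w,l}|\hat\mu_{wl}-\mu_{wl}|<\e\big)&\ge1-\alpha.\label{eq:uniform}
\end{align}
We allow every estimator, including those that randomize or pool the cells.

\section{Main result}\label{sec:main}

Put $\alpha_0=1-(1-\alpha)^{1/K}$ for \eqref{eq:random}, and $\alpha_0=1-(1-\alpha)^{1/(KL)}$ for \eqref{eq:uniform}. Define $z$ by $2\Pb(z)=\alpha_0$, where $\Pb$ is the standard normal upper tail.\footnote{The normal-theory proposition of Ruiz (2024) displays a one-sided quantile. Its proof and its numerical example use this two-sided one.} We assume $\alpha_0\le1/2$, so that $z>0.67$.

Call $n$ \emph{feasible} for $\mathcal P$ if some estimator based on $n$ draws from one law satisfies $\Pr(|\hat\mu-\mu|\ge\e)\le\alpha_0$ throughout $\mathcal P$. Let $n^*$ be the least feasible $n$. The following lemma lets us work with one cell.

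\begin{lemma}[Reduction to one cell]\label{lem:cell}
If $n$ is feasible, the corresponding guarantee is attainable whenever $\min_{w,l}n_{wl}\ge n$. If $n$ is infeasible for a finite subfamily of finitely supported laws, no procedure attains that guarantee with all $n_{wl}=n$, whatever the distribution of $l'$.
\end{lemma}

All our lower bounds use such subfamilies. Every bound on $n^*$ below therefore applies to the full experiment.

\subsection{Conditions on the outcome}

\begin{assumption}[Range]\label{a:range}
$Y\in[0,1]$.
\end{assumption}
\begin{assumption}[Variance]\label{a:var}
$\mathrm{Var}(Y)\le\sigma^2$ for a known $\sigma\in(0,1/2]$.
\end{assumption}
\begin{assumption}[Rare outcome]\label{a:rare}
$\Pr(Y\ne0)\le p_*$ for a known $p_*\in(0,1/2)$.
\end{assumption}

In each proposition, $\mathcal P$ consists of all laws satisfying the assumptions named.

\subsection{Bounded outcomes}

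Replace each $Y_i$ by a Bernoulli$(Y_i)$ draw. The sum $B$ of these draws is Binomial$(n,\mu)$. Let $J=B+U$, with $U$ independent and uniform on $(0,1)$, and write $F_c(p)=\Pr_p(J\ge c)$. For $c\in[\frac12,n+\frac12]$, let $M(c)$ solve $F_c(M(c))=1/2$. The map $M$ increases continuously from $0$ to $1$, and we extend it by these values. Then $T=M(J)$ is the classical median-unbiased estimator.

\begin{proposition}[Normal tails in finite samples]\label{prop:finite}
Under Assumption \ref{a:range}, for all $n\ge4$ and $\e>0$,
\[
\max\{\Pr(T\ge\mu+\e),\ \Pr(T\le\mu-\e)\}\le\Pb\big(2\e\sqrt{n-3}\big).
\]
In particular, $n^*\le\lceil z^2/(4\e^2)\rceil+3$.
\end{proposition}

\begin{proposition}[Main result: range only]\label{prop:range}
There is an absolute constant $C$ such that, under Assumption \ref{a:range}, for all $\e\le1/2$ and $\alpha_0\le1/2$,
\[
\Big|\,n^*-\Big(\frac z{2\e}-1\Big)^2\Big|\le Cz^2 .
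\]
\end{proposition}

At a fixed confidence level, this locates $n^*$ to within a bounded number of observations. For an example, take \eqref{eq:random} with $K=2$, $\alpha=0.1$ and $\e=0.02$. The Hoeffding rule of Ruiz (2024) asks for $4579$ units per cell. Proposition \ref{prop:finite} proves that $2377$ suffice, and the main term of Proposition \ref{prop:range} is $2277$.

\subsection{Adding a bound on the variance}

Let $h_k$ be the largest zero of the degree-$k$ Hermite polynomial for the standard normal weight. Thus $h_2=1$, $h_3=\sqrt3$, $h_4\approx2.334$ and $h_5\approx2.857$.

\begin{proposition}[Main result: range and variance]\label{prop:var}
Fix $\alpha_0$ and $\sigma$, and let $k\ge2$ satisfy $h_k\le1/(2\sigma)<h_{k+1}$. Under Assumptions \ref{a:range} and \ref{a:var}, there are constants $0<c<C$ such that for all small $\e$,
\[
c\,\e^{-1/(k-1)}\ \le\ \frac{z^2\sigma^2}{\e^2}-n^*\ \le\ C\,\e^{-1/(k-1)}.
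\]
\end{proposition}

The idea is as follows. A skewed law with variance $\sigma^2$ is comparatively easy, because the sample variance serves as a control variate. A hard family must therefore keep its skewness near zero under exponential tilting. Tilting differentiates each cumulant into the next, so such a family needs many vanishing cumulants. The range permits those of orders $3,\dots,2k-1$ to vanish together, and no more. This limits the length of a hard family, and an estimator can shrink along it.

\subsection{Rare outcomes}

Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{proposition}[Main result: rare outcome]\label{prop:rare}
Fix $\alpha_0$ and $p_*$, and put $\sigma_*^2=p_*(1-p_*)$. Under Assumptions \ref{a:range} and \ref{a:rare}, as $\e\to0$,
\[
n^*=\frac{z^2\sigma_*^2}{\e^2}-(a_1+o(1))\,\{2\sigma_*(1-2p_*)\}^{2/3}\Big(\frac z\e\Big)^{4/3}.
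\]
\end{proposition}

\section{Discussion and Limitations}\label{sec:disc}

For small margins, all the extra units that the Hoeffding and Bennett rules require beyond the normal rule can be saved. Propositions \ref{prop:range}--\ref{prop:rare} say how many more can be saved.

Only Proposition \ref{prop:finite} is explicit enough to certify a particular design. We have not computed the constant in Proposition \ref{prop:range}, and Proposition \ref{prop:var} gives the order of the saving without its constant. Our estimators are randomized, and the upper bounds make no claim about the sample mean. Finally, the lower bounds concern \eqref{eq:random} and \eqref{eq:uniform}. Estimating only a contrast, or only the best arm's mean, may need fewer units.

\appendix
\section{Proofs}

Throughout, $x=\e\sqrt n$, $\sd(p)=\sqrt{p(1-p)}$ and $\tau=1/\sd$. Feasibility is monotone in $n$, so for lower bounds it is enough to consider $n\asymp z^2/\e^2$. Lemmas \ref{lem:tails}--\ref{lem:hermite} are in Section \ref{sec:add}.

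\subsection{Proof of Lemma \ref{lem:cell}}

The first claim follows from independence across cells.

For the second, the one-cell problem is a finite game, since an estimate matters only through the set of laws for which it succeeds. The minimax theorem gives a prior whose best success probability is some $s<1-\alpha_0$. Draw the cell laws independently from this prior. The posterior factorizes, so the best probability of succeeding in $r$ specified cells is $s^r$. Take $r=KL$ for \eqref{eq:uniform}. For \eqref{eq:random}, take $r=K$ in each leaf and average over $l'$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}

Fix $c\in[\frac12,n+\frac12]$, and write $F=F_c$, $M=M(c)$ and $m=n-3$. It suffices to prove that $F(p)$ for $p<M$, and $1-F(p)$ for $p>M$, are at most $\Pb(2\sqrt m\,|p-M|)$.

Write $c=\nu+\gamma$ with $\nu=\lfloor c\rfloor$. Then $F(p)=(1-\gamma)\Pr_p(B\ge\nu)+\gamma\Pr_p(B\ge\nu+1)$. Differentiation gives
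\[
f(t):=F'(t)=t^i(1-t)^jg(t),\qquad i+j=n-2,
\]
where $i,j\ge0$ are integers and $g$ is affine and positive on $(0,1)$. Regard $F$ as a law on $[0,1]$. It has an atom at $0$ only if $\nu=0$, and at $1$ only if $\nu=n$. By reflection, assume that the mode $t_0$ of $f$ is at most $1/2$. This excludes $\nu=n$.

Let $D=(\log f)'$. Then $D(t)=\sum_r1/(t-r)$, where $r$ runs over the at most $n-1$ roots of $f$, with multiplicity. We claim that
\begin{equation}\label{eq:three}
D'\le-4m\ \text{ on }(0,t_0],\qquad D(t)\le-4m(t-t_0)\ \text{ on }[t_0,1),\qquad t_0\le M.
\end{equation}

\textbf{Mode at zero.} Here $i=0$, $j=n-2$ and $g'(0)/g(0)\le j$. Hence
\[
-D(t)\ge\frac j{1-t}-\frac j{1+jt}=\frac{j(j+1)t}{(1-t)(1+jt)}\ge\frac{4j^2t}{j+1}\ge4mt.
\]
The other two claims are trivial.

\textbf{Interior mode.} For $t\le t_0$, let $Q_+$ and $Q_-$ be the total magnitudes of the positive and negative terms of $D(t)$. Then $Q_+\ge Q_-$, $Q_+\ge i/t$ and $Q_-\ge j/(1-t)$. Since $t\le1/2$,
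\[
Q_++Q_-\ge2\{tQ_++(1-t)Q_-\}\ge2(n-2).
\]
By Cauchy--Schwarz, $-D'(t)\ge4(n-2)^2/(n-1)\ge4m$.

Put $a_r=1/(t_0-r)$, so that $\sum a_r=0$. For $0<s<1-t_0$, Cauchy--Schwarz also gives
\[
-\frac{D(t_0+s)}s=\sum_r\frac{a_r^2}{1+a_rs}\ge\frac{(\sum|a_r|)^2}{\sum(1+a_rs)}\ge4m.
\]

For the third claim we reflect the density, as in Groeneveld and Meeden (1977). For $0<s<t_0$,
\[
D(t_0+s)+D(t_0-s)=2\sum_r\psi(a_r),\qquad\psi(a)=\frac a{1-a^2s^2}.
\]
The function $\psi$ is odd, and convex on $[0,1/s)$. There are two cases.
\begin{itemize}
\item If $g$ has no negative root, every positive $a_r$ equals $1/t_0$, the largest magnitude present. The sum is nonnegative because $\psi(a)/a$ increases with $|a|$.
\item If $g$ has a negative root, the negative $a_r$ are $j$ copies of $-1/(1-t_0)$. Also $j/(1-t_0)>i/t_0$, which forces $j\ge i+1$. Pad the $i+1$ positive values with zeros to length $j$. Jensen's inequality shows that the sum is nonnegative.
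\end{itemize}
Thus $f(t_0+s)\ge f(t_0-s)$. There are no atoms when the mode is interior, so $t_0\le M$.

\textbf{Conclusion.} Let $R$ be the ratio of $f$ to the $N(M,1/(4m))$ density. Then $(\log R)'=D(t)+4m(t-M)$. By \eqref{eq:three}, $R$ is log-concave up to $t_0$ and nonincreasing afterwards.

Both laws have mass $1/2$ to the right of $M$, where $R$ is nonincreasing. This gives the right-tail bound, and it also gives $R(M)\ge1$. To the left of $M$, the sign of $R-1$ therefore changes at most once, from negative to positive. Equality of the masses then gives the left-tail bound. If there is an atom at $0$, then $t_0=0$ and $R\ge1$ on $(0,M)$, which gives that bound directly. \qed

\subsection{Proof of Proposition \ref{prop:range}}

Bernoulli rounding reduces the problem to Bernoulli laws. Constants in this proof are absolute. If $\e$ exceeds a small constant, both $n^*$ and the main term are $O(z^2)$, so assume that $\e$ is small.

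Suppose first that $z\e\ge c_0$, for a small constant $c_0$. Lemma \ref{lem:chain}, with a single nonzero weight at $m_0=1/2$, gives $2x\ge z-1/z-Cz\e^2$. With Proposition \ref{prop:finite}, this yields $n^*=z^2/(4\e^2)+O(z^2)$. That is enough, since $z/\e=O(z^2)$. From now on, $z\e<c_0$.

\textbf{Lower bound.} In Lemma \ref{lem:chain}, take $m_j=\frac12+2\e j$. With $\delta^2=4z\e$, take $G_j=e^{-\delta^2j^2/2}$ for $|j|\le1/(8\e)$, and zero otherwise. Poisson summation gives
\[
\frac{\sum j^2G_j^2}{\sum G_j^2}=\frac{1+O(\delta^2)}{2\delta^2},\qquad
\frac{\sum j^4G_j^2}{\sum G_j^2}=O(\delta^{-4}),\qquad
\frac{\sum(G_j-G_{j-1})^2}{\sum G_j^2}=\frac{\delta^2}2+O(\delta^4).
\]
The truncation error is exponentially small in $z/\e$.

Divide \eqref{eq:chain} by $\sum G_j^2$. Since $2\sd(m_j)=1-8\e^2j^2+O(\e^4j^4)$, the first term on the right is $z-\e+O(z\e^2)$. In the second term, the two square roots are at most $2^{-1/2}$ and differ by $O(\e^2(1+|j|))$. By Minkowski's inequality, that term is at most
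\[
z^{-1}\{\delta/2+O(\delta^3+\e^2/\delta)\}^2=\e+O(z\e^2).
\]
Hence $2x\ge z-2\e-Cz\e^2$, which is the lower bound.

\textbf{Upper bound.} Let $n$ be least with $2x\ge z-2\e+C_1z\e^2$. We will choose $C_1$ large and then $c_0$ small, so that $C_1\e^2\le1$ and the other constants do not depend on $C_1$. With $u=2p-1$, apply Lemma \ref{lem:shrink} to
\[
s(p)=\frac u{2\sqrt{1+\kappa z^2u^2}}.
\]
Only $|u|\le u_0$ needs checking, for a constant $u_0<1$. Fix $\kappa\ge1$ so large that $|s|\le x/4$ and $\kappa z^2u_0(1-u_0)\ge1$. Put $w=\kappa z^2u^2/(1+\kappa z^2u^2)$ and $y=|u|\sqrt w$. Then
\begin{gather*}
s'=(1-w)^{3/2}\ge1-\tfrac32w,\qquad |s''|\le Cz,\qquad z|s|\le\sqrt w,\\
u^2\le u_0w,\qquad u^2+w/z\le Cy,\qquad z^2u^2\le1+z^2y^2.
\end{gather*}
Also $\tau=2/\sqrt{1-u^2}$ and $\tau'=O(|u|)$. Lemma \ref{lem:shrink} gives
\[
\bar A=\tau(x+\e s')+O(\e u^2+z\e^2),\qquad b=\tau s+O(z\e|u|+z\e^2).
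\]
Since $\tau^2s^2=u^2(1-w)/(1-u^2)\le u^2-(1-u_0)y^2$, we obtain
\begin{align*}
2\log(\bar A/z)&\ge u^2+C_1\e^2-C(\e y+\e^2),\\
b^2&\le u^2-(1-u_0)y^2+C(\e y+\e^2+z^2\e^2y^2).
\end{align*}
For $C_1$ large and $c_0$ small, the first right side exceeds the second for every $y$. By Lemma \ref{lem:tails}(a), $n$ is feasible. \qed

\subsection{Proof of Proposition \ref{prop:var}}

Rescale outcomes and margin so that $\sigma=1$ and $Y\in[-\rho,\rho]$, with $h_k\le\rho<h_{k+1}$. Constants may depend on $\rho$ and $z$. Write $\kappa_j$ for the $j$th cumulant, and set
\[
\lambda=n^{-1/(4k-4)},\qquad \eta=\lambda^{2k-3}=\frac1{\lambda\sqrt n}\le n^{-1/4}.
\]
Since $n\eta^2\asymp\e^{-1/(k-1)}$, it suffices to show that $x\ge z-C\eta^2$ is necessary and that $x^2\ge z^2(1-c\eta^2)$ is sufficient.

\subsubsection{Lower bound}

The case $\rho=1$ follows from Proposition \ref{prop:range}. Otherwise, choose a symmetric law $P_0$ on $[-\rho,\rho]$ that has at least three atoms and matches the standard normal moments through order $2k-1$. For $k\ge3$, use the $k$-point Gauss--Hermite law. For $k=2$, use the symmetric law on $\{0,\pm\rho\}$ with variance one.

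\textbf{A hard family.} Consider laws proportional to $e^{\theta y+\beta y^2}dP_0$. At the origin, the map from $(\theta,\beta)$ to mean and variance has the invertible Jacobian $\mathrm{diag}(1,\mathrm{Var}(Y^2))$. So there is an analytic curve of such laws $P_m$ with mean $m$ and variance one.

At $\beta=0$, the variance is $1+O(\theta^{2k-2})$ and the third cumulant is $O(|\theta|^{2k-3})$. Hence $\beta(m)=O(m^{2k-2})$. For $|m|\le\lambda$, it follows that $\beta'(m)$ and $\kappa_3(P_m)$ are both $O(\eta)$. The score of the family has the form
\[
a(m)(y-m)+\beta'(m)\{(y-m)^2-1\}.
\]
Its covariance with $Y$ is one, so $a=1-\beta'\kappa_3=1+O(\eta^2)$.

\textbf{Adjacent laws.} Integrate the score and use $\e=o(\eta)$. This gives
\[
\log\frac{dP_{m+\e}}{dP_{m-\e}}(y)=2\e\big[y-m+\gamma\{(y-m+\e)^2-1\}+O(\eta^2)\big],
\]
where $\gamma=O(\eta)$ does not depend on $y$. Let $\Lambda$ be the log likelihood ratio of $n$ observations. Under $P_{m-\e}$, it has variance $4x^2+O(\eta^2)$ and third cumulant $O(\e\eta)$. Expanding the identity $\log\E e^\Lambda=0$ shows that its mean is $-2x^2+O(\eta^2)$.

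The least sum of testing errors with weights $P,Q\ge0$ is $\E\min(P,Qe^\Lambda)$. We claim that
\begin{equation}\label{eq:bayes}
\E\min(P,Qe^\Lambda)\ge(P+Q)\{\Pb(x)-C\eta^2\}-C(\sqrt P-\sqrt Q)^2.
\end{equation}
Normalize $P+Q=1$. For large $C$, only $P\in[\frac14,\frac34]$ needs proof.

Add to $\Lambda$ an independent $N(0,4x^2\omega^2)$ variable, where $\omega=n^{-1/2}\log n$. The function $y\mapsto\min(P,Qe^y)$ is bounded and Lipschitz, and its second derivative is bounded away from one kink $y_0$. Smoothing therefore changes its value at $y$ by $O(\omega^2+\omega e^{-c(y-y_0)^2/\omega^2})$. By Berry--Esseen, $\Lambda$ gives mass $O(\omega)$ to each interval of length $\omega$. So the expectation changes by $O(\omega^2)$.

Lemma \ref{lem:edge} with $d=1$ now shows that the expectation is within $O(\eta^2)$ of the Bayes risk for $N(-x,1)$ against $N(x,1)$. That risk is smooth in $P$, symmetric about $1/2$, and equal to $\Pb(x)$ there. This proves \eqref{eq:bayes}.

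\textbf{Summation.} Let $N=\lfloor\lambda/(2\e)\rfloor$, and give $P_{2\e j}$ the weight $(N-|j|)^2$ for $|j|\le N$. An estimator tests each adjacent pair by comparison with the midpoint of their means. Under a given law, the errors of its two tests are disjoint failures of estimation. Summing \eqref{eq:bayes} over pairs and dividing by the total weight gives
\[
\alpha_0\ge2\Pb(x)-C\eta^2-CN^{-2}.
\]
Since $N^{-1}\asymp\eta$, we conclude that $x\ge z-C\eta^2$.

\subsubsection{Upper bound}

\textbf{The estimator.} For $1\le j\le2k$, let $\hat m_j=n^{-1}\sum_iY_i^j+n^{-1/2}N_j$. The $N_j$ are independent centered normals, with variance $\omega^2$ for $j=1$ and variance one otherwise. Obtain $\hat\kappa_j$ by substituting the $\hat m_j$ into the polynomials that express cumulants through moments. Define
\begin{gather*}
q(y)=n^{-1/4}\tanh(n^{1/4}y),\qquad Z=\sqrt n(\hat\kappa_2-1),\\
Q(y)=\frac1\eta\sum_{j=3}^{2k}\hat\kappa_j\frac{(\lambda y)^{j-3}}{(j-3)!},\qquad
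H=\int_0^1(1-y)\tanh^2Q(y)\,dy.
\end{gather*}
For small constants $c_1,c_2>0$, take
\[
\hat\mu=\hat m_1+\frac S{\sqrt n},\qquad S=-c_1\,q(\hat\kappa_3)\tanh Z-c_2\,\eta H.
\]
The first term of $S$ is a truncated control variate. The second averages along the direction of tilting, a standard way to build a strict Lyapunov function. Note that $|S|\le n^{-1/4}$.

We may assume $x^2=z^2(1-c\eta^2)$. Put $v=1-\kappa_2\ge0$, and suppose first that $v\ge n^{-1/5}$. If $\kappa_2$ is below a small constant, Chebyshev's inequality bounds the failure probability by $\alpha_0$. Otherwise Berry--Esseen bounds it by $2\Pb(z/\sqrt{1-v})+O(n^{-1/4})<\alpha_0$.

Assume from now on that $v<n^{-1/5}$. Write $q_0=q(\kappa_3)$ and $\Delta=q_0^2+\eta^2=O(n^{-1/2})$. Let $\tilde O$ hide powers of $\log n$. All estimates are uniform in the law, and we use repeatedly that $\tilde O(\sqrt{\Delta/n})=o(\Delta)$.

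\textbf{Step 1: passing to a normal vector.} Let $V=\sqrt n(\hat m-\E\hat m)$, with covariance $\Sigma$. Failure is the event $|V_1+S|\ge x$. On $|V|\le\log n$, we have $S=O(\sqrt\Delta)$. The odd term in Lemma \ref{lem:edge} integrates to zero over $\{|V_1|\ge x\}$, so it contributes $O(\sqrt{\Delta/n})$ to the failure probability. At a cost $o(\Delta)$, we may therefore take $V\sim N(0,\Sigma)$.

Write $V=t\,\Sigma e_1/s^2+W$, where $t=V_1$, $s^2=\kappa_2+\omega^2$, and $W$ is independent of $t$. We may restrict to $|W|\le\log n$. Success requires $|t|\le x+1$, and the estimates below hold in this region.

\textbf{Step 2: the derivative in $t$.} Exponential tilting moves the $j$th moment at rate $\mathrm{Cov}(Y,Y^j)$, and the $j$th cumulant at rate $\kappa_{j+1}$. Hence
\[
\hat\kappa_j=\kappa_j+\tilde O(n^{-1/2}),\qquad
s^2\sqrt n\,\partial_t\hat\kappa_j=\kappa_{j+1}+\tilde O(n^{-1/2}).
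\]
It follows that $s^2\partial_tQ(y)=\eta Q'(y)+O(n^{-1/2})$ on $[0,1]$. Integration by parts gives
\[
s^2\partial_tH=\eta\Big\{\int_0^1\tanh^2Q(y)\,dy-\tanh^2(\hat\kappa_3/\eta)\Big\}+O(n^{-1/2}).
\]

By Lemma \ref{lem:hermite} and weak compactness, $\max_{3\le j\le2k}|\kappa_j|$ is bounded away from zero for large $n$. The coefficients of $Q$ are $\hat\kappa_j\lambda^{j-2k}/(j-3)!$, so the largest in magnitude is also bounded away from zero. Scale $Q$ down to a fixed norm and use compactness of the resulting set of polynomials. This shows that the integral is at least a constant $c_3>0$.

Next, we have
\[
\eta^2\tanh^2(y/\eta)\le q(y)^2\le yq(y),\qquad q'=1-\sqrt n\,q^2,\qquad q(\hat\kappa_3)^2=q_0^2+o(\Delta).
\]
Differentiating $S$ and using these facts gives $\partial_tS=o(1)$ and $s^2\partial_tS\le\Gamma+o(\Delta)$, where
\[
\Gamma=-c_1q_0^2\sech^2Z-c_1q'(\kappa_3)\kappa_4\frac{\tanh Z}{\sqrt n}-c_2(c_3\eta^2-q_0^2)=O(n^{-1/2}).
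\]

\textbf{Step 3: coverage given $W$.} The function $t+S$ is increasing, so success occurs on an interval of $t$ with endpoints $\pm x+O(\sqrt\Delta)$. Its half-length is $x/(1+\overline{\partial_tS})$, where the bar denotes the average over the interval. Its midpoint has magnitude at most $c_1|q_0|+c_2\eta+o(\sqrt\Delta)$.

Let $\bar\Gamma$ be the average of $\Gamma$ over $(-x,x)$. It differs from the average over the success interval by $O(\sqrt{\Delta/n})$. With $\phi$ the normal density, use the expansion
\[
\Pb(r-b)+\Pb(r+b)=\alpha_0-2\phi(z)(r-z)+z\phi(z)b^2+O((r-z)^2+b^4).
\]
The left side decreases in $r$ and increases in $|b|$. Substituting our bounds on the standardized half-length and midpoint, the conditional failure probability is at most
\begin{equation}\label{eq:cond}
\alpha_0+z\phi(z)\big\{-v+c\eta^2+2\bar\Gamma+2c_1^2q_0^2+2c_2^2\eta^2+o(\Delta+v)\big\}.
\end{equation}

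\textbf{Step 4: averaging.} Average over $W$, and over $t$ uniform on $(-x,x)$. Up to $\tilde O(n^{-1/2})$, the variable $Z+\sqrt n\,v$ is a linear form in $(t,W)$. That form is symmetric and has bounded variance. Therefore
\[
n^{-1/2}|\E\tanh Z|\le v+o(\Delta).
\]
If $v\le n^{-1/2}$, then also $\E\sech^2Z\ge c_4$ for a constant $c_4\in(0,1]$. If $v>n^{-1/2}$, then $q_0^2\le v$. In both cases, $q_0^2\,\E\sech^2Z\ge c_4q_0^2-v$. So the expression in braces in \eqref{eq:cond} has mean at most
\[
-(1-Cc_1)v-2(c_1c_4-c_1^2-c_2)q_0^2-(2c_2c_3-2c_2^2-c)\eta^2+o(\Delta+v).
\]
Choose $c_1$, then $c_2$, then $c$ small. The mean is then at most a negative multiple of $\Delta+v$, which also absorbs the cost of Step 1. \qed

\subsection{Proof of Proposition \ref{prop:rare}}

Rounding reduces the problem to Bernoulli laws with $p\le p_*$. Put
\[
d=\sd'(p_*)=\frac{1-2p_*}{2\sigma_*},\qquad \ell=\Big(\frac{2\e^2\sigma_*}{z^2d}\Big)^{1/3}.
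\]
The proposition is equivalent to $\e\sqrt{n^*}=z\{\sigma_*-(a_1+o(1))d\ell\}$.

\textbf{Lower bound.} Fix a smooth nonzero $G$ with compact support in $(0,\infty)$. Apply Lemma \ref{lem:chain} with $G_j=G((p_*-m_j)/\ell)$. Since $\e=o(\ell)$, all the means used are below $p_*$, and the sums are Riemann sums. We obtain
\[
x\ge z\sigma_*-zd\ell\left\{\frac{\int(G'(y)^2+yG(y)^2)\,dy}{\int G(y)^2\,dy}+o(1)\right\}.
\]
The infimum of the quotient is the lowest Dirichlet eigenvalue of $-G''+yG$ on $(0,\infty)$, which is $a_1$.

\textbf{Upper bound.} Fix $0<a<a'<a_1$, and let $n$ be least with $x\ge z(\sigma_*-ad\ell)$. For small $\theta>0$, the function $G(y)=\mathrm{Ai}(y-a')+\theta\,\mathrm{Bi}(y-a')$ is positive on some $[-y_0,\infty)$ with $y_0>0$. It decreases at $a'$ and tends to infinity, so $G'(y_1)=0$ for some $y_1>a'$.

Let $R=G'/G$ on $[-y_0,y_1]$, and extend $R$ continuously by constants. Then $R$ is bounded and Lipschitz, vanishes beyond $y_1$, and satisfies
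\[
-R'(y)\ge R(y)^2-y+a'\qquad\text{for almost every }y>-y_0.
\]
Apply Lemma \ref{lem:shrink} with $s(p)=2\e\sigma_*R(y)/(z\ell)$, where $y=(p_*-p)/\ell$. Its conditions hold because $s=O(\e^{1/3})$ and $s'=O(\e^{-1/3})$.

For $0\le y\le y_1+1$, integrating the differential inequality gives
\[
\tfrac12\{s(p+\e)-s(p-\e)\}\ge zd\ell\{R(y)^2-y+a'-o(1)\}.
\]
Since $\sd(p)=\sigma_*-d\ell y+o(\ell)$, it follows that
\[
\log\frac{\bar A}z\ge\frac{d\ell}{\sigma_*}\{R(y)^2+a'-a-o(1)\},\qquad
\frac{b^2}2=\frac{d\ell}{\sigma_*}\{R(y)^2+o(1)\}.
\]
For the remaining $p$ that need checking, $s(p\pm\e)=0$. There $b=O(\e)$ and $\bar A\ge z(1+c\ell)$, because $y>a'$. In both regions Lemma \ref{lem:tails}(a) applies, so $n$ is feasible. Let $a\uparrow a_1$. \qed

\subsection{Additional Lemmas}\label{sec:add}

\begin{lemma}[Sharing the error between two tails]\label{lem:tails}
Let $A^\pm=\bar A\pm b$.
\begin{itemize}
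\item[(a)] If $\bar A\ge ze^{b^2/2}$, then $\Pb(A^+)+\Pb(A^-)\le\alpha_0$.
\item[(b)] If $\Pb(A^+)+\Pb(A^-)\le\alpha_0$, then for all $P,Q\ge0$,
\[
PA^++QA^-\ge z(P+Q)-(\sqrt P-\sqrt Q)^2/z.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define the even function $r(b)$ by $\Pb(r-b)+\Pb(r+b)=\alpha_0$. Then $r(0)=z$ and $r'=\tanh(rb)$. For $b\ge0$ this gives $\tanh(zb)\le r'\le rb$, so
\[
z+z^{-1}\log\cosh(zb)\le r(b)\le ze^{b^2/2}.
\]
The upper bound proves (a).

For (b), put $\gamma=(P-Q)/(P+Q)$. The convex conjugate of $\log\cosh$ vanishes at zero together with its derivative. Its second derivative is $(1-\gamma^2)^{-1}\le(1-\gamma^2)^{-3/2}$, so it is at most $1-\sqrt{1-\gamma^2}$. Hence $\bar A+\gamma b\ge z-(1-\sqrt{1-\gamma^2})/z$. Multiply by $P+Q$.
\end{proof}

In the next three lemmas, outcomes are Bernoulli, $n\asymp z^2/\e^2$, and $\e$ is below a small constant. Constants may depend on the compact interval involved and on the constants in $\asymp$, but not on $z$. We use the fact that every median of Binomial$(n,p)$ is within one of $np$ (Kaas and Buhrman, 1980). It gives $|\lfloor c\rfloor-nM(c)|\le1$ and $|T-B/n|\le1/n$.

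\begin{lemma}[Tails of $T$]\label{lem:probit}
Let $p$ lie in a fixed compact subinterval of $(0,1)$, and let $|M-p|\le2\e$. The smaller of $\Pr_p(T\ge M)$ and $\Pr_p(T\le M)$ equals $\Pb(A)$, where
\[
A=\sqrt n\,|M-p|\;\tau\Big(\frac{M+2p}3\Big)+O(z\e^2).
\]
\end{lemma}

\begin{proof}
Take $c$ with $M(c)=M$, and regard $F_c$ as a law with density $f$, as in the proof of Proposition \ref{prop:finite}. Let $\zeta(t)=\mathrm{sign}(t-M)\sqrt{2\,\mathrm{kl}(M,t)}$, where kl is the Bernoulli divergence. On a slightly larger compact interval, $\zeta$ is a smooth diffeomorphism, uniformly in $M$. The exponents $i,j$ in $f$ are within $O(1)$ of $nM$ and $n(1-M)$. On that interval, the density of $w=\sqrt n\,\zeta(t)$ is therefore proportional to
\[
\exp\{-w^2/2+\chi(w/\sqrt n)\},\qquad |\chi'|+|\chi''|\le C.
\]

Extend $\chi$ smoothly to the line with bounds of the same form. Both the original and the extended law are log-concave, in $t$ and $w$ respectively. Under either, each tail at $p$ or at $M$ has only an exponentially small fraction of its mass outside the larger interval. So the extension changes these tails by factors exponentially close to one.

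We use the contraction theorem of Caffarelli (2000): if $V''\le a^2$ and $W''\ge b^2$, the increasing map from the density $e^{-V}$ to the density $e^{-W}$ is $(a/b)$-Lipschitz. Applied in both directions, it shows that the map from the extended law to $N(0,1)$ has derivative $1+O(1/n)$. Since $F_c(M)=1/2$, we get
\[
A=\sqrt n\,|\zeta(p)|\{1+O(1/n)\}+O(1/n).
\]
Finally,
\[
\mathrm{kl}(M,p)=\int_p^M(M-t)\tau(t)^2\,dt=\tfrac12(M-p)^2\,\tau\Big(\frac{M+2p}3\Big)^2\{1+O(\e^2)\}.\qedhere
\]
\end{proof}

\begin{lemma}[A chain of tests]\label{lem:chain}
Let $m_j=m_0+2\e j$. Let $G_j$ be real numbers that vanish unless $m_j$ lies in a fixed compact subinterval of $(0,1)$. If $n$ is feasible for the means $\{m_j\pm\e:G_j\ne0\}$, then
\begin{equation}\label{eq:chain}
(2x+Cz\e^2)\sum_jG_j^2\ \ge\ 2z\sum_j\sd(m_j)G_j^2-\frac1z\sum_j\Big\{G_j\sqrt{\sd(m_j-\tfrac\e3)}-G_{j-1}\sqrt{\sd(m_{j-1}+\tfrac\e3)}\Big\}^2 .
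\end{equation}
\end{lemma}

\begin{proof}
Replacing $G_j$ by $|G_j|$ only increases the right side, so assume $G_j\ge0$. For an estimator witnessing feasibility, define
\[
\Pb(A^+(p))=\Pr\nolimits_p(\hat\mu\ge p+\e),\qquad \Pb(A^-(p))=\Pr\nolimits_p(\hat\mu\le p-\e).
\]
Fix $m=m_j$ with $G_j\ne0$, and put $A=A^+(m-\e)$. By the Neyman--Pearson lemma, the test $\{J\ge c\}$ of size $\Pb(A)$ at $m-\e$ has error $\Pb(A')$ at $m+\e$, with $A'\ge A^-(m+\e)$. Both errors are at most $1/2$, so $M(c)=m+r$ with $|r|\le\e$.

Lemma \ref{lem:probit} gives, up to $O(z\e^2)$,
\[
A\,\sd\Big(m+\frac{r-2\e}3\Big)=\sqrt n(\e+r),\qquad A'\sd\Big(m+\frac{r+2\e}3\Big)=\sqrt n(\e-r).
\]
In particular, $A(\e-r)-A'(\e+r)=O(z\e^2)$. Add the two equations and expand $\sd$ about $m$. This yields $A\,\sd(m-\frac\e3)+A'\sd(m+\frac\e3)=2x+O(z\e^2)$, and hence
\[
\sd(m-\tfrac\e3)A^+(m-\e)+\sd(m+\tfrac\e3)A^-(m+\e)\le2x+Cz\e^2.
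\]
Multiply by $G_j^2$ and sum. Then apply Lemma \ref{lem:tails}(b) at each mean $m_j-\e=m_{j-1}+\e$. An infinite quantile can occur only with weight zero, and is handled by a limit. Finally, use $\sd(m-\frac\e3)+\sd(m+\frac\e3)=2\sd(m)+O(\e^2)$.
\end{proof}

\begin{lemma}[Shrinking $T$]\label{lem:shrink}
Let $s:\mathbb R\to[-x/4,x/4]$ be continuous, with $m+s(m)/\sqrt n$ strictly increasing in $m$. Define $\hat\mu$ by $\hat\mu+s(\hat\mu)/\sqrt n=T$. There is a constant $p_0>0$, not depending on $s$, such that the failure probability is at most $\alpha_0$ when $\min(p,1-p)\le p_0$. For other $p$, it equals $\Pb(\bar A+b)+\Pb(\bar A-b)$, where
\begin{align*}
\bar A&=\tau(p)\big[x+\tfrac12\{s(p+\e)-s(p-\e)\}\big]+O(\e|\tau'(p)\bar s|+z\e^2),\\
b&=\tau(p)\bar s+O(z\e|\tau'(p)|+z\e^2),
\end{align*}
and $\bar s=\frac12\{s(p+\e)+s(p-\e)\}$.
\end{lemma}

\begin{proof}
Failure implies $|B/n-p|\ge\e/2$. When $\min(p,1-p)\le p_0$, Bernstein's inequality bounds its probability by $2\exp\{-x^2/(8p_0+8\e)\}$. This is at most $\alpha_0$ for small $p_0$ and $\e$.

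For other $p$, put $d_\pm=x\pm s(p\pm\e)$. Failure means $T\ge p+d_+/\sqrt n$ or $T\le p-d_-/\sqrt n$. By Lemma \ref{lem:probit}, these events have normal quantiles
\[
\tau(p)d_\pm\pm\frac{\tau'(p)d_\pm^2}{3\sqrt n}+O(z\e^2).
\]
Take half their sum and half their difference.
\end{proof}

\begin{lemma}[A smoothed Edgeworth expansion]\label{lem:edge}
Let $\xi_i\in\mathbb R^d$ be i.i.d., centered and bounded by a constant, with first coordinate of variance at least $1/2$. Let $V=n^{-1/2}\sum_i\xi_i+N$, where $N\sim N(0,\mathrm{diag}(\omega^2,1,\dots,1))$ is independent and $\omega=n^{-1/2}\log n$. Let $\phi_\Sigma$ be the centered normal density with $\Sigma=\mathrm{Cov}(V)$. Then the density of $V$ is within $O(n^{-1}\log^dn)$ of $\phi_\Sigma(1+n^{-1/2}\pi)$ in $L^1$. Here $\pi$ is an odd cubic whose coefficients are at most a constant times the largest magnitude of a third moment of $\xi_1$.
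\end{lemma}

\begin{proof}
The eigenvalues of $\Sigma$ are bounded above and away from zero. For $|t|\le c\sqrt n$, expanding the logarithm shows that the characteristic function of $V$ is
\[
e^{-t^\top\Sigma t/2}\Big\{1-\frac{i\,\E(t^\top\xi_1)^3}{6\sqrt n}\Big\}+O\Big(\frac{|t|^4+|t|^6}n\,e^{-c|t|^2}\Big).
\]
For larger $|t|$ its modulus is at most $e^{-\omega^2|t|^2/2}$, whose integral over that region is smaller than any power of $n$. Fourier inversion gives a uniform error $O(1/n)$. Integrate it over the ball of radius $\log n$. Outside this ball, use Hoeffding's inequality and normal tail bounds.
\end{proof}

\begin{lemma}[Normal moments need a wide range]\label{lem:hermite}
If a law on $[-\rho,\rho]$ has $\kappa_2=1$ and $\kappa_3=\dots=\kappa_{2k}=0$, then $\rho\ge h_{k+1}$.
\end{lemma}

\begin{proof}
This is the classical Jacobi matrix argument of Gaussian quadrature. The variable $X=Y-\mu$ has standard normal moments through order $2k$. So the normalized Hermite polynomials $H_0,\dots,H_k$ are orthonormal under its law. The matrix $(\E\,XH_i(X)H_j(X))_{i,j\le k}$ then has its eigenvalues in an interval of length $2\rho$.

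This matrix equals the tridiagonal Hermite Jacobi matrix, except that its last diagonal entry is some $c$ in place of zero. The difference between its extreme eigenvalues is convex in $c$. It is also even in $c$, as one sees by conjugating with $\mathrm{diag}((-1)^i)$ and negating. It is therefore least at $c=0$, where the eigenvalues are the zeros of $H_{k+1}$ and the difference is $2h_{k+1}$.
\end{proof}

\end{document}
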